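# EXACT LOCAL RATES OF SEQUENTIAL CONVEX PROGRAMMING AND GENERALIZED GAUSS-NEWTON METHODS AT DEGENERATE AND NONSMOOTH SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messerer, Baumgärtner and Diehl proved that Sequential Convex Programming (SCP), Sequential Convex Quadratic Programming (SCQP) and Sequential Quadratically Constrained Quadratic Programming (SQCQP) share one local linear rate on smooth problems with linearly independent active constraint gradients and strict complementarity. We drop both conditions and admit a nonsmooth convex outer function that is semialgebraic or, more generally, definable. The other data are twice continuously differentiable, and we keep the assumption that the convex model has positive curvature at the KKT point. To this point we attach a finite set of generalized singular values, common to the three methods. Without any constraint qualification, every sequence of primal-dual iterates converging to the point either reaches the primal solution in finitely many steps, converges two-step superlinearly, or has an exact asymptotic rate from this set. If the multiplier is unique, the largest value $\alpha$ is the exact worst-case rate: the methods converge locally for $\alpha<1$ and are unstable for $\alpha>1$. Uniqueness cannot be replaced by the Mangasarian–Fromovitz condition. Under additional regularity, including strongly convex model curvature, we also determine the leading term of a linearly convergent error.

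## 1. INTRODUCTION

The subject of this paper is the local behavior of iterative convex approximation methods for problems of the form

$$\min_{w\in\mathbb R^n}\ \ \phi_0(F_0(w))+h(G(w))\qquad\text{s.t.}\quad \phi_i(F_i(w))\le0,\quad i=1,\dots,q.\tag{1}$$

The functions $\phi_i:\mathbb R^{m_i}\to\mathbb R$ are convex, and $\phi_i$, $F_i$ and $G:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable. The function $h:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), convex, and definable in an o-minimal structure over the real field. This covers all semialgebraic choices, such as the $L_1$ and nuclear norms and the indicators of polyhedra, second order cones and the semidefinite cone. The other functions need not be definable.

If $h$ is the indicator of $\{0\}$, then (1) is the smooth nonlinear program (NLP) analyzed by Messerer, Baumgärtner and Diehl [13]. Their main result [13, Theorem 4.5] concerns a local minimizer with the linear independence constraint qualification (LICQ) and strict complementarity. Let $\widetilde B\succ0$ and $\widetilde E$ be the Gauss-Newton type Hessian approximation and its error, both reduced to the null space of the active constraint Jacobian. Then SCP, SCQP and SQCQP have the same asymptotic rate, namely the least $\alpha$ with

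$$-\alpha\widetilde B\preceq\widetilde E\preceq\alpha\widetilde B.\tag{2}$$

Special cases were obtained earlier in [6, 14, 22]. Frey et al. [9] state the criterion for other SQP-type methods, again under LICQ and strict complementarity.

Outside this setting, the results known to us are sufficient conditions and upper bounds. Tran-Dinh and Diehl [21] treat general convex constraint sets. Nurkanović [15], building on Bonnans [5], proves linear convergence without strict complementarity when the Hessian error is small enough. Drusvyatskiy and Lewis [8] bound the rate of proximal variants under quadratic growth. The sharper estimates for forward-backward splitting in [12] require nondegeneracy.

The proof of (2) differentiates the iteration map. At a degenerate or nonsmooth solution, this map need not be differentiable or even single-valued. We replace the eigenvalues of $\widetilde B^{-1}\widetilde E$ by a finite set $\Sigma$ of singular values of the Hessian error relative to a convex body. Our standing hypothesis is positive model curvature (Assumption 3.2), which reduces to $\widetilde B\succ0$ in the setting of [13]. Under it we prove the following for all three methods.

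- Whenever the primal and dual iterates converge to the KKT point, the primal convergence is finite, is two-step superlinear, or has an exact rate in $\Sigma$. No constraint qualification and no strict complementarity are needed (Theorem 3.8(a)).
- If the multiplier is unique, $\alpha=\max(\Sigma\cup\{0\})$ decides local convergence unless $\alpha=1$. For $0<\alpha<1$, it is the exact rate for all small initial errors in an open cone (Theorem 3.8(b),(c)).
- Suppose that $h$ is semialgebraic, the second derivatives are locally Lipschitz, the model curvature is strongly convex, and the multiplier is unique or approached R-linearly. Then an error with rate $\sigma\in(0,1)$ is asymptotic to $\sigma^k$ times one of two alternating vectors (Theorem 3.10).

Several ideas come from elsewhere. The first statement is modeled on the Poincaré–Perron theorems for perturbed linear recurrences [16], which do not apply to our nonlinear limit map. The two-step monotonicity that we use underlies the period-two theorems for symmetric networks of Poljak and Turzík [17] and Goles [10]. Singular values relative to cones were studied by Seeger and Sossa [19]. The model curvature is a variant of the parabolic derivatives in [18, Chap. 13], and the last proof adapts the Łojasiewicz technique of [1].

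### Outline

Section 2 puts the three methods into a common form. Section 3 contains the convergence analysis and evaluates it for polyhedral and semidefinite problems. Section 4 examines nonunique multipliers, and Section 5 revisits the mirroring criterion of [3, 13].

### Notation and preliminaries

As in [13], $\nabla f$ is the transposed Jacobian, $J_i$ is the Jacobian of $F_i$, and $f^{\rm lin}(w;\bar w)$ is the linearization of $f$ at $\bar w$. Norms are Euclidean. The indicator function of a set $S$ is $\iota_S$, and the convex conjugate of $\theta$ is $\theta^\sharp$. The letter $C$ denotes constants that may change from line to line.

We use the following standard facts [7].

- Sets described by first-order formulas in definable data are definable, and every definable family of nonempty sets has a definable selection.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
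- A definable function of one variable is piecewise $C^1$ and piecewise monotone.
- A semialgebraic function that tends to zero as $\delta\downarrow0$ is $\mathcal O(\delta^\gamma)$ for some $\gamma>0$.

### Illustrative Example

**Example 1.1.** For a symmetric $2\times2$ matrix $P$, consider the least-squares problem

$$\min_{w\in\mathbb R^2}\ \ \tfrac12\|w\|^2+\tfrac12\big(1+\tfrac12w^\top Pw\big)^2\qquad\text{s.t.}\quad w\ge0,\tag{3}$$

with $\phi_0=\frac12\|\cdot\|^2$ and $F_0(w)=(w,1+\frac12w^\top Pw)$. All three methods reduce to constrained Gauss-Newton. At $w^*=0$, LICQ holds and both bounds are active with zero multipliers. The Hessian of the objective is $I+P$, so $w^*$ is a strict local minimizer for both

$$P_1=\begin{bmatrix}3/4&-3/2\\-3/2&3/4\end{bmatrix}\qquad\text{and}\qquad P_2=\begin{bmatrix}-1/2&2\\2&-1/4\end{bmatrix}.$$

For $P_1$, treating none, one or both bounds as equalities in (2) gives $9/4$, $3/4$ or $0$. We will see that the true value is $3/2$.

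## 2. METHODS FOR NONSMOOTH CONSTRAINED NLP

Put $f_i=\phi_i\circ F_i$, $c=(f_0,\dots,f_q,G)$ and

$$\theta(r_0,\dots,r_q,s)=r_0+\sum_{i=1}^q\iota_{(-\infty,0]}(r_i)+h(s).$$

Then (1) is the minimization of $\theta(c(w))$. A pair $z^*=(w^*,y^*)$ is a *KKT point* if $y^*\in\partial\theta(c(w^*))$ and $\nabla c(w^*)y^*=0$. Every $y\in\operatorname{dom}\theta^\sharp$, and hence every subgradient of $\theta$, has the form $y=(1,\mu,\lambda)$ with $\mu\ge0$. We define

$$B_i(w)=J_i(w)^\top\nabla^2\phi_i(F_i(w))J_i(w),\qquad B(w,\mu)=B_0(w)+\sum_{i=1}^q\mu_iB_i(w).$$

At an iterate $\bar z=(\bar w,\bar y)$ with $\bar\mu\ge0$, and with $d=w-\bar w$, each method solves a convex subproblem

$$\min_w\ \ \theta(\hat c(w;\bar w))+\tfrac12d^\top Hd.\tag{4}$$

The last block of $\hat c$ is always $G^{\rm lin}(w;\bar w)$. The remaining data are as follows.

| Method | $\hat c_i(w;\bar w)$, $i=0,\dots,q$ | $H$ |
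|---|---|---|
| SCP | $\phi_i(F_i^{\rm lin}(w;\bar w))$ | $0$ |
| SCQP | $f_i^{\rm lin}(w;\bar w)$ | $B(\bar w,\bar\mu)$ |
| SQCQP | $f_i^{\rm lin}(w;\bar w)+\frac12d^\top B_i(\bar w)d$ | $0$ |

For $h=\iota_{\{0\}}$ these are the methods of [13]. A *step* leads from $\bar z$ to any KKT point $z^+$ of (4), that is, to any solution of

$$y^+\in\partial\theta(\hat c(w^+;\bar w)),\qquad\nabla\hat c(w^+;\bar w)y^++H(w^+-\bar w)=0.\tag{5}$$

We impose no rule for choosing among several solutions. Only SCQP uses $\bar\mu$, so conditions on the initial multiplier can be ignored for the other two methods.

Fix a KKT point $z^*$ and write

$$c^*=c(w^*),\quad A=\nabla c(w^*)^\top,\quad B=B(w^*,\mu^*),\quad E=\nabla^2(y^{*\top}c)(w^*)-B.$$

Call a step *$r$-local* if $\|\bar w-w^*\|$, $\|\bar\mu-\mu^*\|$, $\|w^+-w^*\|$ and $\|y^+-y^*\|$ are all at most $r$.

**Lemma 2.1.** *There are a constant $C_0$ and a function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$ such that the following holds for small $r$. For every $r$-local step of any of the methods, the quantities $x=\bar w-w^*$, $x^+=w^+-w^*$ and $t=\max\{\|x\|,\|x^+\|\}$ satisfy*

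$$y^+\in\partial\theta(c^*+Ax^++\zeta)\ \text{ for some }\|\zeta\|\le C_0t^2,\qquad\|A^\top y^++Bx^++Ex\|\le\omega(r)\,t.\tag{6}$$

*If the second derivatives of $\phi_i$, $F_i$ and $G$ are locally Lipschitz, one can take $\omega(r)=\mathcal O(r)$.*

*Proof.* Let $d=x^+-x$. For each method,

$$\hat c(w^+;\bar w)=c^{\rm lin}(w^+;\bar w)+\mathcal O(\|d\|^2)=c(w^+)+\mathcal O(\|d\|^2)=c^*+Ax^++\mathcal O(t^2).$$

This gives the inclusion. The equation in (5) has the form $\nabla c(\bar w)y^++\hat Bd=0$. Here $\hat B=B(\bar w,\bar\mu)$ for SCQP and $\hat B=B(\bar w,\mu^+)$ for SQCQP. For SCP, $\hat B=\hat B_0+\sum_{i\ge1}\mu_i^+\hat B_i$ with

$$\hat B_i=\int_0^1J_i(\bar w)^\top\nabla^2\phi_i\big(F_i(\bar w)+sJ_i(\bar w)d\big)J_i(\bar w)\,ds.$$

Thus $\hat B=B+o(1)$ as $r\downarrow0$. Moreover, $\nabla c(\bar w)y^+=A^\top y^++(B+E)x+o(1)\|x\|$. Adding the two expansions gives the estimate. With Lipschitz second derivatives, both $o(1)$ terms are $\mathcal O(r)$. $\square$

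## 3. LOCAL CONVERGENCE ANALYSIS

We first need a substitute for the reduced Hessian approximation. For $t>0$ let

$$\Theta_t(v,\zeta)=\tfrac12v^\top Bv+\frac{\theta(c^*+tAv+t^2\zeta)-\theta(c^*)}{t^2}-y^{*\top}\zeta.\tag{7}$$

**Lemma 3.1.** *As $t\downarrow0$, the functions $\Theta_t$ epi-converge to a function $\Theta$. Let $\psi$ be the lsc hull of $v\mapsto\inf_\zeta\Theta(v,\zeta)$. Then $\psi$ is convex and definable, $\psi(0)=0$, $\psi(v)\ge\frac12v^\top Bv$, and $\psi(sv)=s^2\psi(v)$ for $s>0$.*

*Proof.* Each $\Theta_t$ is lsc and convex, with $\Theta_t(0,0)=0$. The subgradient inequality for $y^*$ and $A^\top y^*=0$ give $\Theta_t(v,\zeta)\ge\frac12v^\top Bv$.

The distance from any fixed point to $\operatorname{epi}\Theta_t$ is a bounded definable function of $t$, so it has a limit as $t\downarrow0$. The inner and outer limits of the epigraphs therefore coincide. The limit is convex and definable, and it inherits the lower bound and the value at the origin. Finally, $\Theta_t(sv,s^2\zeta)=s^2\Theta_{st}(v,\zeta)$ implies $\Theta(sv,s^2\zeta)=s^2\Theta(v,\zeta)$. These properties pass to $\psi$. $\square$

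We call $\psi$ the *model curvature* at $z^*$. Explicit formulas are given in Section 3.3. The following is assumed throughout this section.

**Assumption 3.2.** $\psi(v)>0$ for all $v\ne0$.

This holds, for instance, if $B\succ0$. By lower semicontinuity and homogeneity, it makes $K=\{v\mid\psi(v)\le\frac12\}$ a compact convex set containing $0$. Put

$$b(u,v)=-u^\top Ev,\qquad N(x)=\max_{v\in K}b(x,v),\qquad R=\max\{1,\max_{v\in K}\|v\|\},\qquad L=R\|E\|.$$

The form $b$ is symmetric. The function $N$ is nonnegative, sublinear and $L$-Lipschitz.

**Definition 3.3.** A pair $(u,v)\in K\times K$ is a *singular pair* with value $\sigma>0$ if $b(u,v)=N(u)=N(v)=\sigma$. The set of these values is $\Sigma$, and $\alpha=\max_{u,v\in K}b(u,v)$.

A maximizing pair is singular if $\alpha>0$, so $\alpha=\max(\Sigma\cup\{0\})$. None of these objects depends on the method.

**Lemma 3.4.** *The set $\Sigma$ is finite.*

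*Proof.* Otherwise the definable set $\Sigma$ contains an interval. On a subinterval there is a $C^1$ selection $\sigma\mapsto(u(\sigma),v(\sigma))$ of singular pairs with value $\sigma$. The point $u(\sigma)$ maximizes $b(\cdot,v(\sigma))$ over $K$, and the curve $u$ lies in $K$. Hence $b(u'(\sigma),v(\sigma))=0$, and likewise $b(u(\sigma),v'(\sigma))=0$. Differentiating $\sigma=b(u(\sigma),v(\sigma))$ now gives $1=0$. $\square$

The limit of the subproblems will be the minimization of $\psi-b(u,\cdot)$. Every nonzero point of $\operatorname{dom}\psi$ can be written as $sv$ with $s>0$ and $\psi(v)=\frac12$, and

$$\psi(sv)-b(u,sv)\ge\tfrac12s^2-sN(u)\ge-\tfrac12N(u)^2.$$

The last value is attained at $N(u)v$ for any maximizer $v$ of $b(u,\cdot)$ over $K$. Inspecting the case of equality yields

$$\arg\min\,\big(\psi-b(u,\cdot)\big)=\{N(u)v\mid v\in K,\ b(u,v)=N(u)\}.\tag{8}$$

Accordingly, we call $(x,x^+)$ an *$\varepsilon$-step with direction $v\in K$* if

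$$\|x^+-N(x)v\|\le\varepsilon\|x\|\qquad\text{and}\qquad b(x,v)\ge N(x)-\varepsilon\|x\|.\tag{9}$$

Such a pair satisfies

$$\|x^+\|\le RN(x)+\varepsilon\|x\|,\qquad N(x^+)\le N(x)N(v)+L\varepsilon\|x\|.\tag{10}$$

In particular, $x=0$ forces $x^+=0$.

**Lemma 3.5.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $(x,x^+,y^+,\zeta)$ satisfies (6) with $\delta$ in place of $\omega(r)$, and if $t\le\delta$ and $\|y^+-y^*\|\le\delta$, then $(x,x^+)$ is an $\varepsilon$-step. If $h$ is semialgebraic, one can take $\varepsilon=\mathcal O(\delta^\gamma)$ for some $\gamma>0$.*

*Proof.* Suppose the first claim fails for some $\varepsilon$ along a sequence $\delta_j\to0$. Then $t_j>0$, and on a subsequence

$$x_j/t_j\to u,\qquad u_j^+:=x_j^+/t_j\to u^+,\qquad\hat\zeta_j:=\zeta_j/t_j^2\to\hat\zeta,\qquad\max\{\|u\|,\|u^+\|\}=1.$$

The inclusion in (6) and convexity of the quadratic term give, for all $(v,\zeta)$,

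$$\Theta_{t_j}(v,\zeta)\ge\Theta_{t_j}(u_j^+,\hat\zeta_j)+\big(Bu_j^++A^\top y_j^+/t_j\big)^\top(v-u_j^+)+(y_j^+-y^*)^\top(\zeta-\hat\zeta_j).$$

By (6), $Bu_j^++A^\top y_j^+/t_j\to-Eu$. Also $y_j^+\to y^*$. For a given $(v,\zeta)$, insert a sequence converging to it along which $\Theta_{t_j}$ tends to $\Theta(v,\zeta)$. In the limit,

$$\Theta(v,\zeta)\ge\Theta(u^+,\hat\zeta)+b(u,v-u^+)\ge\psi(u^+)+b(u,v-u^+).$$

Taking the infimum over $\zeta$ and the lsc hull in $v$ shows that $u^+$ minimizes $\psi-b(u,\cdot)$. By (8), $u^+=N(u)v$ for some $v\in K$ with $b(u,v)=N(u)$. Hence $u\ne0$, since otherwise $u^+=0$ as well. Dividing (9) by $t_j$, we see that it holds with this $v$ for all large $j$. This is a contradiction.

If $h$ is semialgebraic, the infimum of the admissible $\varepsilon$ is a semialgebraic function of $\delta$. It tends to zero, which gives the second claim. $\square$

Together with Lemma 2.1, this shows that for each $\varepsilon$, every $r$-local step gives an $\varepsilon$-step once $r$ is small. The next lemma says that the directions of such steps can cross a level of $N$ outside $\Sigma$ only upwards.

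**Lemma 3.6.** *Let $\tau>0$ and $\tau\notin\Sigma$. There is $\beta>0$ such that for each sufficiently small $\eta>0$ there is $\varepsilon>0$ with the following property. Suppose that*

$$s>0,\qquad u\in K,\qquad\|x/s-u\|\le\eta,\qquad N(u)\ge\tau-\beta,$$

*and that $(x,x^+)$ is an $\varepsilon$-step with direction $v$. Then*

$$N(x)>0,\qquad\|x^+/N(x)-v\|\le\eta,\qquad N(v)\ge\tau+\beta.$$

*Proof.* We claim that for some $\beta\in(0,\tau/4]$ and all $u,v\in K$,

$$N(u)\ge\tau-\beta\ \text{ and }\ b(u,v)\ge N(u)-\beta\quad\Longrightarrow\quad N(v)\ge\tau+\beta.\tag{11}$$

If not, letting $\beta\downarrow0$ produces $u,v\in K$ with $\tau\le N(u)\le b(u,v)$ and $N(v)\le\tau$. Symmetry of $b$ gives $b(u,v)\le N(v)$. All these numbers then equal $\tau$, so $\tau\in\Sigma$, which is excluded.

Now let $\eta\le1$ and $3L\eta\le\beta$. Then $N(x)/s\ge N(u)-L\eta\ge\tau/2$ and $\|x\|/s\le R+1$. From (9),

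$$\|x^+/N(x)-v\|\le2\varepsilon(R+1)/\tau,\qquad b(u,v)\ge N(u)-2L\eta-\varepsilon(R+1).$$

For small $\varepsilon$, the first bound is at most $\eta$ and the second allows us to apply (11). $\square$

So far we have not used a constraint qualification. We need one only to guarantee that local steps exist.

**Lemma 3.7.** *Assume that $y^*$ is the only multiplier at $w^*$. There is $r_0>0$ such that for each $r>0$ there is $\delta>0$ with the following property. If $\|\bar w-w^*\|\le\delta$, $\bar\mu\ge0$ and $\|\bar\mu-\mu^*\|\le r_0$, then (4) has KKT points, and all of them lie within distance $r$ of $z^*$. Moreover, every minimizer of (4) is the primal part of a KKT point.*

*Proof.* Choose $r_0$ so that all $r_0$-local steps give $1$-steps. The KKT points of (4) are the saddle points of the convex-concave function

$$\ell(w,y;\bar z)=y^\top\hat c(w;\bar w)+\tfrac12d^\top Hd-\theta^\sharp(y)$$

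on $\mathbb R^n\times\operatorname{dom}\theta^\sharp$. They form a product of two convex sets. If this product is nonempty, its first factor is the solution set of (4).

Let $\mathcal W$ and $\mathcal Y$ be the closed balls of radius $r_0$ around $w^*$ and $y^*$. By the minimax theorem [20], compactness and semicontinuity, $\ell$ has saddle points relative to $\mathcal W\times(\mathcal Y\cap\operatorname{dom}\theta^\sharp)$. We call them *restricted*. They too form a product of convex sets. Every KKT point in $\mathcal W\times\mathcal Y$ is a restricted saddle point. Conversely, by convexity, every restricted saddle point in the interior of $\mathcal W\times\mathcal Y$ is a KKT point.

First let $\bar w=w^*$, so that $z^*$ is a saddle point. If there were another restricted one, there would be an interior one of the form $(w,y^*)$ with $w\ne w^*$, or $(w^*,y)$ with $y\ne y^*$. The former is an $r_0$-local step with $x=0\ne x^+$, which is impossible. The latter gives a second multiplier. So $z^*$ is the only restricted saddle point, for every admissible $\bar\mu$.

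Next let $\bar w_j\to w^*$ and $\bar\mu_j\to\bar\mu$, and let $(w_j,y_j)$ be corresponding restricted saddle points. The inequalities $\ell(w_j,y;\bar z_j)\le\ell(w,y_j;\bar z_j)$ pass to cluster points, because $\theta^\sharp$ is lsc. Hence $(w_j,y_j)\to z^*$. By compactness, all restricted saddle points tend to $z^*$ as $\bar w\to w^*$, uniformly in $\bar\mu$.

For small $\delta$ they are therefore interior, and so they are KKT points. The convex set of all KKT points then meets $\mathcal W\times\mathcal Y$ but not its boundary. It is thus contained in $\mathcal W\times\mathcal Y$, and the claim follows. $\square$

### 3.1. Linear Convergence Rates

We can now prove the main result. For a sequence of iterates $z_k=(w_k,y_k)$ we write $x_k=w_k-w^*$.

**Theorem 3.8.** *Let $z^*$ be a KKT point of (1) at which Assumption 3.2 holds. Then $\Sigma$ is finite, and $\alpha$ is the least nonnegative number with*

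$$-u^\top Ev\le\alpha\big(\psi(u)+\psi(v)\big)\qquad\text{for all }u,v\in\operatorname{dom}\psi.\tag{12}$$

*The following statements hold for each of SCP, SCQP and SQCQP.*

*(a) Let $z_k\to z^*$ be any sequence of iterates. Then either $x_k=0$ for all large $k$, or $\|x_{k+2}\|/\|x_k\|\to0$, or there is a* rate *$\sigma\in\Sigma\cap(0,1]$ such that*

$$\lim_{k\to\infty}\frac{N(x_{k+1})}{N(x_k)}=\lim_{k\to\infty}\|x_k\|^{1/k}=\sigma.\tag{13}$$

*In the last case, $N(x_k)/\|x_k\|$ eventually stays between two positive constants.*

*For (b) and (c), assume in addition that $y^*$ is the only multiplier at $w^*$.*

*(b) Let $\alpha<\hat\alpha<1$ and $V(x)=N(x)+\frac{\hat\alpha-\alpha}{R}\|x\|$. If $(w_0,\mu_0)$ is sufficiently close to $(w^*,\mu^*)$, then all steps exist, and every sequence of iterates converges to $z^*$ with $V(x_{k+1})\le\hat\alpha V(x_k)$.*

*(c) Let $0<\check\alpha<\alpha$. There are a nonempty open cone $U$ and $\delta>0$ such that $x_0\in U$ and $\|\mu_0-\mu^*\|\le\delta$ imply*

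$$N(x_{k+1})\ge\check\alpha N(x_k)>0\qquad\text{as long as }\|x_0\|,\dots,\|x_k\|\le\delta.$$

*Consequently, $z^*$ is unstable if $\alpha>1$. If $0<\alpha<1$, the rate is exactly $\alpha$ for all sufficiently small $x_0$ in a nonempty open cone and all $\mu_0$ close to $\mu^*$.*

*Proof.* Finiteness is Lemma 3.4. For $u,v\in\operatorname{dom}\psi$, scaling into $K$ gives

$$b(u,v)\le2\alpha\sqrt{\psi(u)\psi(v)}\le\alpha(\psi(u)+\psi(v)).$$

A maximizing pair in $K\times K$ shows that no smaller nonnegative constant works.

(a) By Lemmas 2.1 and 3.5, for large $k$ the pair $(x_k,x_{k+1})$ is an $\varepsilon_k$-step with some direction $v_{k+1}$, where $\varepsilon_k\to0$. If one of these $x_k$ vanishes, so do all later ones.

Assume that neither of the first two alternatives holds. Then $x_k\ne0$ for large $k$, and $\|x_{k+2}\|/\|x_k\|$ is bounded away from zero along an infinite index set $\mathcal I$. By (10), $\|x_{k+1}\|\le C\|x_k\|$ and

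$$\|x_{k+2}\|\le R\,N(x_k)N(v_{k+1})+o(\|x_k\|).$$

Since $N(x_k)\le L\|x_k\|$ and $N(v_{k+1})\le\alpha$, both $N(x_k)/\|x_k\|$ and $N(v_{k+1})$ are bounded away from zero for large $k\in\mathcal I$. Put

$$s_{k+1}=N(x_k),\qquad e_k=x_k/s_k-v_k\quad\text{whenever }s_k>0.$$

Then (9) gives $e_{k+1}\to0$ along $\mathcal I$.

Choose $\tau>0$, $\tau\notin\Sigma$, with $N(v_{k+1})\ge\tau$ for large $k\in\mathcal I$. For any small $\eta$, we apply Lemma 3.6 inductively, starting from a sufficiently late index in $\mathcal I+1$. It shows that $s_k>0$, $\|e_k\|\le\eta$ and $N(v_k)\ge\tau$ for all large $k$. Hence $e_k\to0$ along the whole sequence.

Let $\sigma=\limsup N(v_k)\ge\tau$. Take any $\tau'\in(0,\sigma]\setminus\Sigma$, with margin $\beta$ from Lemma 3.6. Then $N(v_k)\ge\tau'-\beta$ infinitely often, so the same induction yields

$$N(v_k)\ge\tau'+\beta\qquad\text{for all large }k.$$

For $\tau'=\sigma$ this would contradict the definition of $\sigma$. Thus $\sigma\in\Sigma$. Since $\Sigma$ is finite, we may let $\tau'\uparrow\sigma$, and we obtain $N(v_k)\to\sigma$.

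It follows that $s_{k+1}/s_k=N(v_k+e_k)\to\sigma$. Since $\tau/L\le\|v_k\|\le R$, the ratio $\|x_k\|/s_k=\|v_k+e_k\|$ eventually stays between two positive constants. This proves (13) and the comparison of $N(x_k)$ with $\|x_k\|$. Finally, $\sigma\le1$ because $x_k\to0$.

(b) Put $\kappa=(\hat\alpha-\alpha)/R$ and $\varepsilon=\hat\alpha\kappa/(L+\kappa)$. By (10), every $\varepsilon$-step satisfies

$$V(x^+)\le(\alpha+\kappa R)N(x)+(L+\kappa)\varepsilon\|x\|=\hat\alpha V(x).$$

Choose $r\le r_0$ so that $r$-local steps give $\varepsilon$-steps, and take $\delta\le r$ from Lemma 3.7. Let $V(x_0)\le\kappa\delta$ and $\|\mu_0-\mu^*\|\le r$. By induction, $\|x_k\|\le\delta$, each step exists and is $r$-local, and $V$ contracts. Thus $x_k\to0$, and Lemma 3.7 gives $y_k\to y^*$.

(c) Choose $\tau\in(\check\alpha,\alpha)\setminus\Sigma$. Take $\eta$ and $\varepsilon$ from Lemma 3.6, with $\tau-L\eta\ge\check\alpha$. For this $\varepsilon$, choose $r$ and $\delta$ as in (b). Pick $u^*\in K$ with $N(u^*)=\alpha$ and let

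$$U=\{su\mid s>0,\ \|u-u^*\|<\eta\}.$$

While the errors stay in the ball of radius $\delta$, the steps exist and are $r$-local. Lemma 3.6 gives inductively $N(x_k)>0$, $\|x_{k+1}/N(x_k)-v_{k+1}\|\le\eta$ and $N(v_{k+1})\ge\tau$. Hence $N(x_{k+1})\ge(\tau-L\eta)N(x_k)\ge\check\alpha N(x_k)$.

If $\alpha>1$, take $\check\alpha>1$. The iterates then leave the ball, however small $x_0\in U$ is. If $0<\alpha<1$, take $\check\alpha$ larger than every element of $\Sigma\setminus\{\alpha\}$. For small $x_0\in U$, part (b) keeps the iterates in the ball and makes them converge. By (a) they have a rate in $\Sigma$ that is at least $\check\alpha$, so this rate is $\alpha$. $\square$

**Remark 3.9.** Given only $\psi$ and $E$, no value in $\Sigma\cap(0,1)$ can be excluded in (a). Consider the minimization of $\frac12w^\top Ew+\psi(w)$, with $\phi_0$ the identity, $G(w)=w$ and $h=\psi$. At the origin, it has model curvature $\psi$ and error matrix $E$. Its SCP step is exactly (8), with $\lambda^+=-E\bar w$. So each singular pair $(u,v)$ with value $\sigma$ generates the iterates $u,\sigma v,\sigma^2u,\sigma^3v,\dots$

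### 3.2. Analysis of the Leading Error Term

Statement (13) leaves room for subexponential factors and for drifting error directions. Further regularity rules out both.

We use the nonsmooth Łojasiewicz inequality [4, Theorem 3.1] in the following form. Let $\Psi$ be semialgebraic and continuous on its closed domain, and let $0\in\partial\Psi(\bar Q)$, where $\partial$ is the limiting subdifferential. Then there are $\nu\in(0,1)$ and $C$ such that $|\Psi(Q)-\Psi(\bar Q)|^\nu\le C\|g\|$ for all $Q$ near $\bar Q$ and all $g\in\partial\Psi(Q)$.

**Theorem 3.10.** *Let $h$ be semialgebraic, let the second derivatives of $\phi_i$, $F_i$ and $G$ be locally Lipschitz, and let $\psi-\frac m2\|\cdot\|^2$ be convex for some $m>0$. Let $z_k\to z^*$ be iterates of SCP, SCQP or SQCQP with rate $\sigma\in(0,1)$. Assume that $y^*$ is the only multiplier, or that $y_k\to y^*$ R-linearly. Then there are $a>0$ and a singular pair $(u,v)$ with value $\sigma$ such that*

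$$w_k-w^*=\begin{cases}a\,\sigma^k\,(u+o(1)),&k\text{ even},\\a\,\sigma^k\,(v+o(1)),&k\text{ odd}.\end{cases}\tag{14}$$

*Proof.* Suppose first that the multiplier is unique. The semialgebraic function

$$\delta\mapsto\sup\big\{\|y-y^*\|\ \big|\ \|y-y^*\|\le1,\ y\in\partial\theta(c'),\ \|c'-c^*\|\le\delta,\ \|A^\top y\|\le\delta\big\}$$

tends to zero, because $\partial\theta$ has a closed graph. It is therefore $\mathcal O(\delta^\gamma)$, and (6) gives $\|y_{k+1}-y^*\|=\mathcal O(\|x_k\|^\gamma)$. So in both cases $z_k\to z^*$ R-linearly.

By Lemmas 2.1 and 3.5, we may take $\varepsilon_k=\mathcal O(\varrho^{2k})$ with $\varrho\in(0,1)$ in the proof of Theorem 3.8(a). We keep the notation of that proof and consider only large $k$. Since $\|x_k\|$, $s_k$ and $s_{k+1}$ are comparable, (9) yields

$$e_k=\mathcal O(\varrho^{2k}),\qquad b(v_k,v_{k+1})\ge N(v_k)-\mathcal O(\varrho^{2k}),\qquad\frac{s_{k+1}}{s_k}=N(v_k)+\mathcal O(\varrho^{2k}).\tag{15}$$

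*Increase of $N(v_k)$.* Let $\hat v_{k+1}$ maximize $b(v_k,\cdot)$ over $K$. By (8), it minimizes $\psi-b(v_k,\cdot)/N(v_k)$, with value $-\frac12$. We use strong convexity, $\psi\le\frac12$ on $K$, and $N(v_k)\to\sigma$. They give $m'>0$ with

$$N(v_k)-b(v_k,v)\ge m'\|v-\hat v_{k+1}\|^2\qquad\text{for all }v\in K.$$

The choice $v=v_{k+1}$ shows that $v_{k+1}-\hat v_{k+1}=\mathcal O(\varrho^k)$. Put $g_k=\sigma-N(v_k)$ and $\Delta_k=\|\hat v_{k+1}-v_{k-1}\|$. The choice $v=v_{k-1}$ and (15) give

$$g_{k-1}-g_k\ge m'\Delta_k^2-C\varrho^k.\tag{16}$$

*Łojasiewicz estimate.* Let $\Psi(u,v)=u^\top Ev+\iota_K(u)+\iota_K(v)$ and $Q_k=(\hat v_k,\hat v_{k+1})$. The vector $-Ev_k$ is normal to $K$ at $\hat v_{k+1}$. Hence

$$\big(E(\hat v_{k+1}-v_{k-1}),\,E(\hat v_k-v_k)\big)\in\partial\Psi(Q_k),\qquad\Psi(Q_k)+\sigma=g_k+\mathcal O(\varrho^k).$$

By (15), every cluster point of $Q_k$ is a singular pair with value $\sigma$. It is thus a critical point of $\Psi$ with value $-\sigma$. Cover the compact cluster set by finitely many neighborhoods in which the Łojasiewicz inequality holds. Increasing the exponents if necessary, we find a common $\nu\in(\frac12,1)$ with

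$$|g_k|^{2\nu}\le C(\Delta_k^2+\varrho^k).\tag{17}$$

*Summability.* By (16), for a large constant $D$ the numbers $\tilde g_k=g_k+D\varrho^k$ satisfy

$$\tilde g_{k-1}-\tilde g_k\ge m'\Delta_k^2+\varrho^k.$$

They decrease to zero and are therefore positive. With (17) we get $\tilde g_k^{2\nu}\le C(\tilde g_{k-1}-\tilde g_k)$.

Put $\chi=2\nu-1\in(0,1)$. If $\tilde g_k\ge\tilde g_{k-1}/2$, then

$$\tilde g_k^{-\chi}-\tilde g_{k-1}^{-\chi}\ge\chi\,\tilde g_{k-1}^{-2\nu}(\tilde g_{k-1}-\tilde g_k)\ge\chi\,2^{-2\nu}/C.$$

Otherwise this difference is at least $(2^\chi-1)\tilde g_{k-1}^{-\chi}$. In both cases it is bounded below by a positive constant, so $\tilde g_k=\mathcal O(k^{-1/\chi})$. Since $1/\chi>1$, we have $\sum|g_k|<\infty$. By the Cauchy–Schwarz inequality,

$$\sum_{2^j<k\le2^{j+1}}\Delta_k\le\big(2^j\tilde g_{2^j}/m'\big)^{1/2}=\mathcal O\big(2^{j(1-1/\chi)/2}\big),$$

so $\sum\Delta_k<\infty$ as well.

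Consequently $\sum\|v_{k+1}-v_{k-1}\|<\infty$, and $(v_{2k},v_{2k+1})$ converges to a singular pair $(u,v)$ with value $\sigma$. By (15), the positive factors $s_{k+1}/(\sigma s_k)$ differ from $1$ by a summable sequence. Hence $s_k/\sigma^k\to a>0$. The identity $x_k=s_k(v_k+e_k)$ now gives (14). $\square$

### 3.3. Analysis of the Polyhedral and Semidefinite Cases

Suppose that $h$ is the sum of a polyhedral function of one block of variables and the indicator of the semidefinite cone in a second block. Either block may be absent. We split the data accordingly:

$$\theta=\theta_1+\iota_{\mathbb S_+},\qquad c^*=(c_1^*,X),\qquad y^*=(y_1^*,-Y),\qquad Av=(A_1v,D_v).$$

Here $\theta_1$ is polyhedral, $X,Y\succeq0$ and $XY=0$. Let $\mathcal C$ be the critical cone. It consists of those $v$ for which the directional derivative satisfies $\theta_1'(c_1^*;A_1v)=y_1^{*\top}A_1v$, the matrix $D_v$ is positive semidefinite on $\ker X$, and $\langle Y,D_v\rangle=0$.

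**Proposition 3.11.** *In this setting, with $X^\dagger$ the pseudoinverse of $X$,*

$$\psi(v)=\tfrac12v^\top Bv+\langle Y,D_vX^\dagger D_v\rangle+\iota_{\mathcal C}(v).\tag{18}$$

*Proof.* Since $A^\top y^*=0$, we have

$$\Theta_t(v,\zeta)-\tfrac12v^\top Bv=t^{-2}\big[\theta(c^*+r)-\theta(c^*)-y^{*\top}r\big],\qquad r=tAv+t^2\zeta.$$

This is a sum of two nonnegative contributions, one from each block. We consider bounded $(v,\zeta)$, with $\zeta=(\zeta_1,Z)$, and small $t$.

The polyhedral contribution is $t^{-1}\pi(A_1v+t\zeta_1)$, where $\pi(r)=\theta_1'(c_1^*;r)-y_1^{*\top}r$ is lsc and nonnegative. It tends to $+\infty$ along sequences whose limit has $\pi(A_1v)>0$. It vanishes if $\pi(A_1v)=0$ and $\zeta_1=0$.

For the matrix block, choose an orthonormal basis with $X=\operatorname{diag}(X_1,0)$, $X_1\succ0$ and $Y=\operatorname{diag}(0,Y_2)$. Write $D=D_v$. The contribution is $t^{-2}\langle Y_2,tD_{22}+t^2Z_{22}\rangle$ if $X+tD+t^2Z\succeq0$, and $+\infty$ otherwise. By the Schur complement, this condition reads

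$$tD_{22}+t^2Z_{22}\succeq t^2\big(D_{21}X_1^{-1}D_{12}+\mathcal O(t)\big).$$

A finite limit therefore requires $D_{22}\succeq0$ and $\langle Y_2,D_{22}\rangle=0$, and it is at least $\langle Y_2,D_{21}X_1^{-1}D_{12}\rangle=\langle Y,DX^\dagger D\rangle$.

Conversely, let $v\in\mathcal C$. The choice $Z=\operatorname{diag}(0,D_{21}X_1^{-1}D_{12}+\varepsilon I)$ is feasible for small $t$ and attains this bound up to $\varepsilon\operatorname{tr}Y$. Thus $\inf_\zeta\Theta(v,\zeta)$ equals the right-hand side of (18), which is lsc. $\square$

Write (18) as $\psi(v)=\frac12v^\top\bar Bv+\iota_{\mathcal C}(v)$. Then (12) says that $\alpha$ is the least nonnegative number for which

$$\begin{bmatrix}\alpha\bar B&E\\E&\alpha\bar B\end{bmatrix}\quad\text{is copositive on }\mathcal C\times\mathcal C.\tag{19}$$

This replaces (2). A formula as tractable as (2) should not be expected in general, since computing least singular values relative to orthants is NP-hard [2].

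For the smooth NLP with LICQ and strict complementarity, $\mathcal C$ is the null space of the active constraint Jacobian, and Assumption 3.2 means $\widetilde B\succ0$. In reduced coordinates, singular pairs are the normalized solutions of

$$-\widetilde E\xi=\sigma\widetilde B\xi',\qquad-\widetilde E\xi'=\sigma\widetilde B\xi.$$

Then one of $\xi\pm\xi'$ is an eigenvector of $\widetilde B^{-1}\widetilde E$ with eigenvalue $\mp\sigma$. Conversely, each eigenvector with nonzero eigenvalue yields a pair with $\xi'=\pm\xi$. So $\Sigma$ consists of the moduli of the nonzero eigenvalues, and Theorem 3.8 recovers the rate (2).

**Example 3.12.** In Example 1.1 we have $B=I$, $E=P$ and $\mathcal C=\mathbb R^2_+$. Singular pairs are nonnegative unit vectors with $\sigma v=(-Pu)_+$ and $\sigma u=(-Pv)_+$, where $(\cdot)_+$ is the positive part.

For $P_1$, the two coordinate vectors form a pair with value $3/2$, and they occur in no other pair. If $u$ and $v$ are both strictly positive, then $P_1^2u=\sigma^2u$, which forces $u=v=(1,1)/\sqrt2$ and $\sigma=3/4$. Thus $\Sigma=\{3/4,3/2\}$. The minimizer is unstable, and any sequence that nevertheless converges to it, neither finitely nor two-step superlinearly, has rate exactly $3/4$.

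For $P_2$, the vector $-P_2u$ never has two positive entries when $u\ge0$. Hence $u=v$ is a coordinate vector and $\Sigma=\{1/4,1/2\}$. The methods converge locally, although $\|P_2\|>2$ and $I+P_2$ is indefinite. For $x$ near either coordinate vector, that vector is the unique maximizer of $b(x,\cdot)$ over $K$. By (9), small errors starting close to either positive axis stay close to it in direction. So each of the two rates occurs for all small initial errors in an open cone.

## 4. NONUNIQUE MULTIPLIERS

The first example illustrates Theorem 3.8(a) where the usual constraint qualifications fail. The second shows that part (b) needs the uniqueness assumption.

**Example 4.1.** Minimize $\frac12w^2$ subject to $w^2=0$, with $F_0(w)=w$ and $G(w)=w^2$. Every $\lambda$ is a multiplier at $w^*=0$. From $w_0\ne0$, all three methods give $w_{k+1}=w_k/2$ and $\lambda_{k+1}=-1/4$. This halving is familiar from degenerate Newton-type iterations [11]. At the limit multiplier we have $\psi(v)=\frac12v^2$ and $E=-\frac12$. Thus $\Sigma=\{1/2\}$, in agreement with the observed rate.

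**Example 4.2.** Consider

$$\min_{\xi,s}\ \ s\qquad\text{s.t.}\quad\tfrac12\xi^2+(\xi^2-s)\le0,\qquad2\xi^2-s\le0.$$

We take $\phi_1(v)=\frac12v_1^2+v_2$, $F_1=(\xi,\xi^2-s)$, $\phi_2(v)=2v_1^2+v_2$ and $F_2=(\xi,-s)$. The Mangasarian–Fromovitz condition holds at the minimizer $(0,0)$, and the multipliers are all $\mu\ge0$ whose entries sum to one. At $\mu^*=(0,1)$ we have $B=\operatorname{diag}(4,0)$, $E=0$ and $\mathcal C=\{s=0\}$. So Assumption 3.2 holds and $\alpha=0$.

SCP and SQCQP both minimize $\max\{\frac12\xi^2+2\bar\xi\xi-\bar\xi^2,\ 2\xi^2\}$ and reach the solution in one step. With $d=\xi-\bar\xi$, SCQP minimizes

$$\tfrac12H_{11}d^2+\max\{\tfrac32\bar\xi^2+3\bar\xi d,\ 2\bar\xi^2+4\bar\xi d\},\qquad H_{11}=\bar\mu_1+4\bar\mu_2\in[1,4].$$

For $\bar\xi\ne0$ the solution is $d=-3\bar\xi/H_{11}$. Indeed, $\bar\xi d<-\bar\xi^2/2$ at this point, so only the first term of the maximum is active. Hence $\mu^+=(1,0)$.

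Starting from the multiplier $\mu^*$ and any $\xi_0\ne0$, SCQP therefore gives $\xi_1=\xi_0/4$, and $\xi_{k+1}=-2\xi_k$ for $k\ge1$. It diverges, while the other two methods converge.

## 5. MIRRORING AND DIVERGENCE

For equality constrained estimation problems with symmetric loss, local convergence is tied to the minimizer remaining a minimizer when the residuals are mirrored [3], [13, Section 5]. In our setting the corresponding condition involves two directions at once.

**Proposition 5.1.** *Under Assumption 3.2, we have $\alpha<1$ if and only if*

$$\psi(u)+\psi(v)+u^\top Ev>0\qquad\text{for all }(u,v)\ne(0,0).\tag{20}$$

*Proof.* If $\alpha<1$, then (12) bounds the expression from below by $(1-\alpha)(\psi(u)+\psi(v))$. If $\alpha\ge1$, a maximizing pair in $K\times K$ makes it at most $1-\alpha\le0$. $\square$

If $\psi=\frac12v^\top Bv+\iota_{\mathcal C}$ and $\mathcal C$ is a subspace, the expression in (20) equals

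$$\tfrac14(u+v)^\top(B+E)(u+v)+\tfrac14(u-v)^\top(B-E)(u-v)$$

on $\mathcal C\times\mathcal C$. The condition then splits into one for the original Hessian $B+E$ and one for the mirrored Hessian $B-E$. On a general cone it does not split.

**Example 5.2.** Mirroring the residuals of (3) at $w^*=0$, while keeping the bounds, replaces the constant $1$ by $-1$. The Hessian becomes $I-P$. All entries of $I-P_1$ are positive, so $w^*$ is a strict local minimizer of both problems, yet $\alpha=3/2$. For $P=2I$ we have $\alpha=0$, yet $w^*$ is a strict local maximizer of the mirrored problem. With weakly active constraints, stability under mirroring is thus neither sufficient nor necessary for local convergence.

## 6. CONCLUSIONS

At a KKT point with positive model curvature, one finite set of singular values describes the rates of SCP, SCQP and SQCQP, also in the presence of a nonsmooth definable convex term. For sequences whose primal and dual parts both converge, this needs neither a constraint qualification nor strict complementarity. With a unique multiplier, the largest singular value is the exact worst-case rate, and it reduces to the rate of [13] in the setting considered there.

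The analysis does not decide local convergence when $\alpha=1$. It also does not cover degenerate model curvature or sequences whose multipliers fail to converge.
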